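# Sharp Limits of Piecemeal Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $n$ variables are studied in experiments, each of which measures at most $k$ variables and manipulates at most $j$ of those. Mayo-Wilson [2019] shows that, for fixed $k$ and large $n$, almost every causal graph is underdetermined by the resulting conditional independence facts, and that the average number of rival theories is unbounded. I prove sharp forms of these results, in which $k$ and $j$ may grow with $n$. Whatever $j$ is, underdetermination remains typical until $k$ is about $\frac n2+\frac12\sqrt{n\ln n}$. For almost every graph, manipulating almost half of the variables at once does not reduce the number that must be measured together, even by one. For $k\le n/2$, a typical graph has $2^{(n-2k)(n+2k-4j)/2+o(n^2)}$ rivals. For $1\le j=o(n)$, the average number of rivals diverges until $k$ is about $0.89n$ and vanishes thereafter. Finally, I show that the worst-case number of undetectable edges is exactly $\binom{n-k+1}{2}$ for every $j$, which refutes Mayo-Wilson's conjecture that experiments improve the worst case.

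## Introduction

A laboratory that studies metabolism can seldom assay everything of interest in a single trial. It might vary diet and record insulin and weight in one year, then administer a drug and record insulin and blood pressure in the next. If the laboratory receives more funding, it faces a choice. It can *measure* more variables in each trial, or it can *manipulate* more of the variables it already measures. Which is the better purchase, and how much of either is enough?

Mayo-Wilson [2011, 2013] shows that small observational studies, however numerous, can fail to settle causal questions that one large study would settle. Mayo-Wilson [2019] extends this *problem of piecemeal induction* to experiments. His Theorem 5 gives a lower bound on the number of edges that can escape detection, and he conjectures that the bound is exact. His Theorems 7 and 8 say that, if the size of each study is fixed and the number of variables grows, then the proportion of underdetermined graphs tends to one and the average number of rival theories tends to infinity. Those theorems give no rates. Nor do they say how large studies must become before the problem disappears, or how manipulation trades off against measurement.

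This paper addresses those questions. Section one reviews the framework. In section two, I determine the worst case exactly (Theorem 1), the rate at which underdetermination becomes typical (Theorem 2), and the study size at which it ceases to be typical (Theorem 3). In section three, I count the rivals of a typical graph (Theorem 4) and the average number of rivals (Theorem 5). The moral is that large interventions can greatly reduce *how much* is lost in piecemeal inquiry, but they have almost no effect on *whether* something is lost. All proofs are in the appendix.

Some remarks on related work are in order. For observational data, Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] describe what can be learned from independence tests with small conditioning sets. Mazaheri et al. [2026] show that interventions of bounded size identify a graph up to a closure defined by directed vertex cuts. The idea of adding undetectable edges, which I use throughout, is found in those papers and in Mayo-Wilson's. The new difficulty here is that a study may spend part of its budget on conditioning and part on manipulation, and every such mixture must be accounted for. Sizes of ordinary and interventional Markov equivalence classes of random graphs are studied by Katz et al. [2019], Schmid and Sly [2022], and Jahn et al. [2025], all of whom allow every variable to be measured at once. I borrow the decomposition of a random graph into layers from McKay [1989] and Schmid and Sly [2022]. I know of no earlier sharp form of Mayo-Wilson's three theorems.

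## 1 Preliminaries

### 1.1 Graphs and Independence

A causal theory is a directed acyclic graph (DAG) over a fixed set $\mathcal V$ of $n$ variables. As in [Mayo-Wilson, 2019], I assume that $\mathcal V$ is causally sufficient and that the Markov and faithfulness conditions hold. Conditional independence then coincides with d-separation [Spirtes et al., 2000].

Two DAGs are **I-indistinguishable** if they have the same d-separations. This happens exactly when they have the same skeleton and the same unshielded colliders [Pearl and Verma, 1995]. Let $\Delta(G)$ be the largest number of direct causes of any variable in $G$.

### 1.2 Experiments

Manipulating a set $\mathcal E\subseteq\mathcal V$ turns $G$ into the graph $G\|\mathcal E$, in which all edges into $\mathcal E$ have been removed. An **experiment** is a pair $\langle\mathcal E,\mathcal U\rangle$ with $\mathcal E\subseteq\mathcal U\subseteq\mathcal V$. It reveals the d-separations of $G\|\mathcal E$ that involve only the measured variables $\mathcal U$.

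Throughout, $2\le k\le n$ and $0\le j\le k$. Two DAGs are **$k,j$-indistinguishable**, written $G\equiv_{k,j}H$, if they agree in every experiment with $|\mathcal U|\le k$ and $|\mathcal E|\le j$. Let $[G]_{k,j}$ be the class of $G$.

The **extent of underdetermination** $E_{k,j}(G)$ is the number of I-indistinguishability classes, other than that of $G$, that meet $[G]_{k,j}$. Informally, it counts the rivals to $G$ that one large observational study would eliminate but the small experiments do not. The graph $G$ is **$k,j$-underdetermined** if $E_{k,j}(G)\ge1$.

Let $p_{k,j}(n)$ be the proportion of DAGs over $\mathcal V$ that are $k,j$-underdetermined, and let $E_{k,j}(n)$ be the average of $E_{k,j}(G)$ over all DAGs. These definitions are Mayo-Wilson's. Below, limits are taken as $n\to\infty$, and $k$ and $j$ may depend on $n$.

## 2 Information Loss in Piecemeal Experiments

### 2.1 An Example

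Let $V_1,\dots,V_5$ be five stages of a metabolic process, and suppose each stage directly affects the next two, as far as there are any. Three forward edges are absent: $V_1\to V_4$, $V_2\to V_5$, and $V_1\to V_5$. Suppose researchers can measure three variables at a time and manipulate any that they measure.

Can they rule out the edge $V_1\to V_4$? Influence already flows from $V_1$ to $V_4$ by two routes, one through $V_2$ and one through $V_3$. A study that measures $V_1$ and $V_4$ has room to block only one of them. The same holds for the other two missing edges. In fact, by Lemmas 2 and 3 in the appendix, no experiment on three variables distinguishes this theory from the one containing all ten forward edges. So three edges escape detection, whereas the conjectured maximum for $n=5$ and $k=3$ is two.

### 2.2 The Worst Case

The example generalizes: let each variable directly affect the next $k-1$.

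**Theorem 1** *For all $n,k,j$, the maximum, over all $G\equiv_{k,j}H$, of the number of pairs that are adjacent in $H$ but not in $G$ is exactly $\binom{n-k+1}{2}$.*

This is the figure that Mayo-Wilson [2012, 2019] gives for passive observation. So experiments do not improve the worst case at all.

To compare Theorem 1 with the earlier bound, let $k<n$, $h=\lfloor\frac{n-2}{k-1}\rfloor$ and $M=n-1-h(k-1)$. The three cases of Theorem 5 in [Mayo-Wilson, 2019] can be written as the single lower bound
$$f(n,k)=(k-1)^2\tbinom{h-1}{2}+(k-1)(h-1)+Mh.$$
Since $n-k+1=(h-1)(k-1)+M+1$, one has
$$\tbinom{n-k+1}{2}-f(n,k)=(h-1)\left[\tbinom{k-1}{2}+M(k-2)\right]+\tbinom M2 .$$
The difference is positive whenever $3\le k\le n-2$, so the conjecture that $f$ is exact fails in all those cases. For instance, if $n=100$ and $k=51$, then $f(n,k)=49$, while the true value is $1225$.

### 2.3 The Frequency of Underdetermination

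Mayo-Wilson proves that $p_{k,j}(n)\to1$ for fixed $k$, and he leaves the speed of convergence open. The next theorem gives the exact exponent, and it allows $k$ to grow.

**Theorem 2** *If $1\le j\le k=o(n)$, then $1-p_{k,j}(n)=2^{-(1/4+o(1))n^2}$.*

How large must studies be before a typical graph is no longer underdetermined? Define
$$k^*=\frac n2+\frac12\sqrt{n\ln n}.$$

**Theorem 3**

1. *Let $j$ be arbitrary. If $(k^*-k)/\sqrt n\to\infty$, then $p_{k,j}(n)\to1$. If $k\ge k^*$, then $p_{k,j}(n)\to0$.*
2. *For large $n$, all but a fraction $n^{-3}$ of DAGs $G$ have the following property. For every $k$ and every $j\le \frac n2-60\sqrt{n\ln n}$, the graph $G$ is $k,j$-underdetermined if and only if $k\le\Delta(G)+1$.*
3. *Fix a real number $\theta$. If $j$ is as in part 2 and $k=\frac n2+\frac12\sqrt{n(\ln n-2\ln\ln n+2\theta)}+O(1)$, then*
$$p_{k,j}(n)\to1-\exp\left(-e^{-\theta}/\sqrt{2\pi}\right).$$

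The criterion in part 2 does not mention $j$. For almost every graph, a researcher who can manipulate almost half of all variables at once must measure exactly as many variables together as one who can manipulate none, namely $\Delta(G)+2$.

Why? Let $V$ have $\Delta(G)$ direct causes, and let $U$ be an indirect cause of $V$ that comes early in the causal order. There are two obvious ways to show that $U$ is not a direct cause. One can condition on all direct causes of $V$, which takes $\Delta(G)+2$ measurements. Or one can sever all directed paths from $U$ to $V$, which takes about $n/2$ manipulations. Lemma 6 shows that, when both are out of reach, no mixture of conditioning and manipulation succeeds either.

## 3 The Extent of Underdetermination

### 3.1 Typical Graphs

The next theorem measures what experiments do contribute. Write $x_+=\max\{x,0\}$.

**Theorem 4** *There is a constant $C$ such that, for large $n$, all but a fraction $4/n$ of DAGs $G$ satisfy*
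$$\left|\log_2\big(1+E_{k,j}(G)\big)-\tfrac12(n-2k)_+(n+2k-4j)\right|\le Cn^{3/2}\sqrt{\ln n}$$
*simultaneously for all $k$ and $j$.*

It takes about $n^2/2$ bits to specify a DAG, and Theorem 4 says how many of them piecemeal inquiry leaves unknown. If $k=o(n)$, almost all remain unknown. If $k=n/4$, then three quarters remain unknown when one variable can be manipulated at a time, but only one quarter when every measured variable can be.

The formula has a simple reading. Number the variables in causal order. Up to a thin boundary, a typical edge $u\to v$ can be detected just in case $v<2k$, so that one can condition on the direct causes of $v$, or $v-u<2j$, so that one can manipulate those lying between $u$ and $v$. The formula counts the remaining pairs.

### 3.2 The Average

One might expect the average $E_{k,j}(n)$ to collapse once $k$ passes $k^*$. It does not, because rare graphs have very many rivals.

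Let $\beta(x)=1$ for $0\le x\le\frac12$, and let $\beta(x)=-x\log_2x-(1-x)\log_2(1-x)$ for $\frac12\le x\le1$. Let $\alpha=0.8899\ldots$ be the solution of $\beta(\alpha)=\frac12$. For $0\le\kappa<\alpha$, define
$$\psi(\kappa)=\int_{\kappa/\alpha}^1x\,\big(2\beta(\kappa/x)-1\big)\,dx>0 .$$

**Theorem 5** *Suppose $k/n\to\kappa$ and $1\le j=o(n)$.*

1. *If $\kappa<\alpha$, then $E_{k,j}(n)=2^{(\psi(\kappa)+o(1))n^2}$, which tends to infinity.*
2. *If $\alpha<\kappa<1$, then $E_{k,j}(n)=2^{-(1-2\beta(\kappa)+o(1))n}$, which tends to zero.*

*In both parts, the upper bound holds for all $j\ge1$.*

Mayo-Wilson's Theorem 8 asserts divergence for fixed $k$. Since $\psi(0)=\frac12$, the average in that case is $2^{(1/2+o(1))n^2}$, which has the same leading exponent as the number of all DAGs. Moreover, with small interventions, divergence persists until each study measures about $89\%$ of the variables.

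## 4 Conclusions and Future Work

When causal structure is inferred from conditional independence facts, manipulation is a poor substitute for joint measurement. It leaves the worst case unchanged, and it barely moves the study size at which typical graphs cease to be underdetermined. Below that size, however, each additional manipulated variable is worth about $2(n-2k)$ bits on average.

Three questions remain open. First, for interventions on about $n/2$ or more variables, Theorem 3 locates the threshold to within order $\sqrt n$ but gives no limiting distribution. Second, when $j$ is proportional to $n$, Theorems 4 and 5 bound the average extent from below and above, but they do not determine its exponent. Third, like the results they sharpen, Theorems 2–5 weight all DAGs equally and so concern dense graphs. The trade-off between measurement and manipulation may be quite different when background knowledge favors sparse theories.

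# Appendix

## 5 Directed Acyclic Graphs

### 5.1 Notation and Definitions

Write $\mathrm{pa}_G(v)$ for the parents of $v$ and $\mathrm{nb}_G(v)$ for its neighbors. Write $\mathrm{an}_G(\mathcal W)$ for the set consisting of $\mathcal W$ and its ancestors. An **ordered graph** is a DAG on $\{1,\dots,n\}$ in which every edge points from a smaller to a larger number. Intervals are intervals of integers.

Let $A_n$ be the number of DAGs on $n$ labeled vertices. Every DAG has a topological order and a sink, so
$$2^{\binom n2}\le A_n\le n!\,2^{\binom n2},\qquad A_n\le n2^{n-1}A_{n-1}.\tag{1}$$

A **test** is a tuple $(x,y,\mathcal S,\mathcal E)$ with $x\ne y$, $x,y\notin\mathcal S$, $|\mathcal E|\le j$, and $|\{x,y\}\cup\mathcal S\cup\mathcal E|\le k$. It asks whether $\mathcal S$ d-separates $x$ and $y$ in $G\|\mathcal E$. Two sets are d-separated exactly when all pairs drawn from them are. Hence $G\equiv_{k,j}H$ if and only if $G$ and $H$ agree on every test.

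### 5.2 Standard Facts

The **moral graph** $\mathrm{mor}_D(\mathcal W)$ is the undirected graph on $\mathrm{an}_D(\mathcal W)$ in which two vertices are joined if they are adjacent in $D$ or have a common child in $\mathrm{an}_D(\mathcal W)$. By Lauritzen et al. [1990], $\mathcal S$ d-separates $x$ and $y$ in $D$ if and only if every path from $x$ to $y$ in $\mathrm{mor}_D(\{x,y\}\cup\mathcal S)$ meets $\mathcal S$.

Besides Menger's theorem and Doob's maximal inequality, I use three classical estimates.

- *Hoeffding's inequality.* A sum of at most $n$ independent indicators exceeds its mean by $t$ or more with probability at most $e^{-2t^2/n}$. The same bound holds for the lower tail.
- *The entropy bound.* If $1\le r\le s$, then $\sum_{i\ge r}\binom si\le2^{s\beta(r/s)}$.
- *Moderate deviations* [Feller, 1968, Section VII.6]. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. If $z\to\infty$ and $z=o(N^{1/6})$, then
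$$P\big(\mathrm{Bin}(N,\tfrac12)\ge\tfrac N2+\tfrac z2\sqrt N\big)\sim\bar\Phi(z)\sim\phi(z)/z.\tag{2}$$

## 6 $k,j$-Equivalence

The first lemma collects elementary facts. Part (b) is a version of the familiar principle that bounded in-degree permits low-order learning; compare Chickering [2020]. The first claim of part (c) is Theorem 4 of Mayo-Wilson [2019].

**Lemma 1** *Suppose $G\equiv_{k,j}H$, and fix a topological order of $G$.*

*(a) Suppose $|\mathrm{pa}_G(v)|\le k-2$, and $u\notin\mathrm{pa}_G(v)$ precedes $v$. Then $\mathrm{pa}_G(v)$ d-separates $u$ and $v$ in both graphs. In particular, $u$ and $v$ are not adjacent in $H$.*

*(b) If $\Delta(G)\le k-2$, then $G$ and $H$ are I-indistinguishable.*

*(c) If $j\ge1$, then $G$ and $H$ have the same ancestor relation. For each $v$, either $\mathrm{pa}_G(v)=\mathrm{pa}_H(v)$ or both sets have at least $k-1$ members. Moreover, $E_{k,j}(G)=|[G]_{k,j}|-1$.*

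**Proof:** (a) The d-separation holds in $G$, and $(u,v,\mathrm{pa}_G(v),\emptyset)$ is a test.

(b) By (a), every adjacency of $H$ is an adjacency of $G$. Given $v$, let $z$ be the last member of $\mathcal F=\{v\}\cup\mathrm{pa}_H(v)$ in the order of $G$. I claim that $\mathcal F\setminus\{z\}\subseteq\mathrm{pa}_G(z)$.

If $z=v$, this follows from the inclusion of adjacencies. Otherwise that inclusion gives $v\in\mathrm{pa}_G(z)$. If some $w\in\mathcal F\setminus\{v,z\}$ were outside $\mathrm{pa}_G(z)$, then $w\to v\leftarrow z$ would be d-connecting in $H$ given $\mathrm{pa}_G(z)$, contrary to (a). This proves the claim.

Thus $\Delta(H)\le k-2$, and by symmetry the two skeletons agree. The endpoints of any unshielded triple have, by (a), a common separating set in $G$ and $H$. In either graph, the middle vertex is a collider exactly when it lies outside that set. So the unshielded colliders agree too.

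(c) The test $(x,y,\emptyset,\{x\})$ finds d-connection exactly when $x$ is an ancestor of $y$. So $G$ and $H$ have the same ancestor relation and the same topological orders. If $|\mathrm{pa}_G(v)|\le k-2$, then (a) gives $\mathrm{pa}_H(v)\subseteq\mathrm{pa}_G(v)$, and exchanging the graphs gives equality. Finally, distinct graphs with a common topological order have distinct skeletons. □

Next I give a condition under which an edge is undetectable. Call a non-adjacent pair $u<v$ of an ordered graph $G$ **hidden** if, for all $\mathcal E\subseteq\mathcal U\subseteq[1,v)$ with $|\mathcal E|\le j$ and $|\mathcal U|\le k-1$, at least one of the following holds.

- **(H1)** $u$ is an ancestor of $v$ in $G\|\mathcal E$, and $\mathrm{mor}_{G\|\mathcal E}(\{v\})$ contains a path from $u$ to $v$ with no interior vertex in $\mathcal U$.
- **(H2)** $|\mathcal U|=k-1$, and from each member of $\mathcal U$ there is a directed path in $G$ to $v$ that does not meet $\mathcal U$ again.

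**Lemma 2** *Let $H$ be obtained from an ordered graph $G$ by adding the edges $u\to v$ for any collection of hidden pairs. Then $G\equiv_{k,j}H$.*

**Proof:** Conditions (H1) and (H2) persist when other edges are added, so it suffices to add one edge $u\to v$. Fix a test $(x,y,\mathcal S,\mathcal E')$. Put $\mathcal W=\{x,y\}\cup\mathcal S$, $D=G\|\mathcal E'$, and $D'=H\|\mathcal E'$. Adding an edge cannot destroy a d-connection. So assume that $\mathcal S$ d-separates $x$ and $y$ in $D$; I show that it does so in $D'$.

If $v\in\mathcal E'$ or $v\notin\mathrm{an}_D(\mathcal W)$, then $\mathrm{mor}_D(\mathcal W)=\mathrm{mor}_{D'}(\mathcal W)$, and there is nothing to prove. Otherwise, $D$ has a directed path, possibly of length zero, from $v$ to some $z\in\mathcal W$. Let
$$\mathcal U=(\mathcal W\cup\mathcal E')\cap[1,v),\qquad\mathcal E=\mathcal E'\cap[1,v).$$
Since $z\ge v$, we have $|\mathcal U|\le k-1$. Also, $D$ and $G\|\mathcal E$ agree on $[1,v]$.

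**Case 1:** (H2) holds. Then $\mathcal W\cup\mathcal E'=\mathcal U\cup\{z\}$, and the paths in (H2) survive in $D$.

Suppose $z\in\{x,y\}$, say $z=y$. Then $x\in\mathcal U$, and the directed path from $x$ through $v$ to $y$ avoids $\mathcal S$. Suppose instead that $z\in\mathcal S$. Then $x,y\in\mathcal U$. Their paths reach parents of $v$ without meeting $\mathcal S$, and those parents are equal or joined in $\mathrm{mor}_D(\mathcal W)$. Both possibilities contradict the assumed d-separation, so this case cannot occur.

**Case 2:** (H1) holds. Since $u$ is already an ancestor of $v$ in $D$, we have $\mathrm{an}_{D'}(\mathcal W)=\mathrm{an}_D(\mathcal W)$. So every new edge of the moral graph joins $u$ to $v$ or to some $w\in\mathrm{pa}_D(v)$.

Let $\pi$ be the path in (H1). It lies in $\mathrm{mor}_D(\mathcal W)$, and its interior avoids $\mathcal S$. Because $v$ has no children in $\mathrm{an}_D(\{v\})$, the penultimate vertex $q$ of $\pi$ is a parent of $v$. In particular, $q\neq u$, and $q$ is equal or joined to every $w\in\mathrm{pa}_D(v)$.

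Hence each new edge can be replaced by a walk in $\mathrm{mor}_D(\mathcal W)$ whose interior avoids $\mathcal S$: either follow $\pi$ to $v$, or follow it to $q$ and, if necessary, step to $w$. So $\mathcal S$ still separates $x$ from $y$ in $\mathrm{mor}_{D'}(\mathcal W)$. □

As a special case, one recovers Lemma 2 of Mayo-Wilson [2019].

**Lemma 3** *Suppose an ordered graph $G$ has $k-1$ directed paths from $u$ to $v$ with nonempty, pairwise disjoint interiors. If $u$ and $v$ are not adjacent, then the pair is hidden. In either case, $G$ is $k,j$-underdetermined.*

**Proof:** Suppose the pair is not adjacent, and let $\mathcal E\subseteq\mathcal U$ be given. If the interior of some path avoids $\mathcal U$, that path witnesses (H1). Otherwise $\mathcal U$ consists of exactly one interior vertex from each path, and (H2) holds. By Lemma 2, the graphs with and without the edge $u\to v$ are therefore $k,j$-indistinguishable. Their skeletons differ, and $G$ is one of them. □

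**Proof of Theorem 1:** Number the vertices in a topological order of $G$. If $u<v$ are adjacent in $H$ but not in $G$, then $v$ has at least $k-1$ parents in $G$, by Lemma 1(a). That leaves at most $v-k$ choices for $u$. So there are at most $\sum_{v=k}^n(v-k)=\binom{n-k+1}{2}$ such pairs.

Conversely, let $G$ contain $u\to v$ exactly when $0<v-u\le k-1$. If $v-u\ge k$, then every residue class modulo $k-1$ meets $(u,v)$, and its members there form the interior of a directed path from $u$ to $v$. By Lemma 3, all $\binom{n-k+1}{2}$ non-adjacent pairs are hidden. By Lemma 2, $G$ is $k,j$-indistinguishable from the complete ordered graph. □

**Proof of Theorem 2:** Split $\mathcal V$ into two parts that are as equal as possible. There are $2^{\lfloor n^2/4\rfloor}$ DAGs whose edges all point from the first part to the second. Each is the only DAG with its ancestor relation, so none is underdetermined, by Lemma 1(c).

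Conversely, suppose $G$ is not underdetermined, and let $d^-_w$ and $d^+_w$ be the in-degree and out-degree of $w$. By Lemma 3, no pair is joined by $k-1$ directed paths of length two. Hence $\sum_wd^-_wd^+_w\le kn^2$. By the Cauchy–Schwarz inequality,
$$\sum_w\min\{d^-_w,d^+_w\}\le\sum_w\sqrt{d^-_wd^+_w}\le\sqrt{kn^3}=o(n^2).$$
Let $\mathcal A=\{w:d^-_w\le d^+_w\}$. The left-hand sum counts every edge that does not point from $\mathcal A$ to its complement. There are $2^n$ choices for $\mathcal A$, at most $2^{n^2/4}$ for the edges from $\mathcal A$ to its complement, and $2^{o(n^2)}$ for the other edges.

So the number of DAGs that are not underdetermined is $2^{(1/4+o(1))n^2}$. Divide by $A_n$ and use (1). □

## 7 Random DAGs

From now on $n$ is sufficiently large, and
$$\ell=\lceil3\log_2n\rceil,\qquad m=\lceil n^{1/3}\rceil,\qquad\eta=\lceil2\sqrt{n\ln n}\rceil .$$

### 7.1 Regular Graphs

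Call an ordered graph **regular** if it satisfies the following three conditions.

- **(R1)** If $\mathcal A$ and $\mathcal B$ are sets of $m$ vertices, and all of $\mathcal A$ precedes all of $\mathcal B$, then there is an edge from $\mathcal A$ to $\mathcal B$.
- **(R2)** For every vertex $x$ and interval $I$, the number $|\mathrm{nb}(x)\cap I|$ is within $\eta$ of $|I|/2$.
- **(R3)** For all vertices $x\ne y$ and every interval $I$, $|(\mathrm{nb}(x)\setminus\mathrm{nb}(y))\cap I|\ge|I|/4-\eta$.

Let $B$ be the random ordered graph in which each edge is present independently with probability $\frac12$. Call a pair $u<v$ **long** if $v-u\ge2\ell$.

The first **layer** of a DAG is its set of sources. The second is the set of sources after the first layer is deleted, and so on. The **canonical order** lists the vertices layer by layer, breaking ties by a fixed ordering of $\mathcal V$. A DAG over $\mathcal V$ is called regular if it is regular when numbered in its canonical order.

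**Lemma 4**

*(a) With probability $1-o(n^{-3})$, every ordered graph that agrees with $B$ on all long pairs is regular.*

*(b) A uniformly random DAG, numbered in canonical order, can be coupled with $B$ so that, with probability $1-o(n^{-3})$, the two agree on all long pairs.*

*In particular, all but a fraction $n^{-3}$ of DAGs are regular.*

**Proof:** (a) Sets as in (R1) span at least $m(m-2\ell)$ long pairs. So the probability that some two such sets span no long edge of $B$ is at most $n^{2m}2^{-m(m-2\ell)}=o(n^{-3})$.

In $B$, each count in (R2) and (R3) is a sum of at most $n$ independent indicators, with mean within $1$ of $|I|/2$ or $|I|/4$ respectively. Altering pairs that are not long changes a count by at most $8\ell$. By Hoeffding's inequality, a count deviates from its mean by $\eta-8\ell-1$ or more with probability at most $n^{-8+o(1)}$. There are at most $2n^4$ counts.

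(b) Conditional on the layers, the parent sets are independent. The parent set of a vertex outside the first layer is uniform among those subsets of the earlier layers that meet the immediately preceding layer. So edges between vertices at least two layers apart are independent fair coins. Let $B$ copy those coins and use fresh ones for all other pairs. If every layer has fewer than $\ell$ vertices, then the endpoints of every long pair are at least two layers apart.

It remains to bound the size of layers. Fix an $\ell$-element set $\mathcal L$, and consider the DAGs in which no directed path joins two members of $\mathcal L$. To any such DAG one can add any of the $2^{\binom\ell2}$ sets of edges within $\mathcal L$ that respect the fixed ordering of $\mathcal V$. The resulting graphs are acyclic and all distinct. So $\mathcal L$ lies in a single layer with probability at most $2^{-\binom\ell2}$. Finally, $n^\ell2^{-\binom\ell2}=o(n^{-3})$. □

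**Lemma 5** *Let $G$ be regular, and let $I\subseteq(u,v)$ be an interval. Suppose $\mathcal X\subseteq I$ meets every path $u\to a\to b\to v$ with $a,b\in I$. Then $I$ splits into an initial segment $I_1$ and a final segment $I_2$, possibly empty, such that*
$$|\mathcal X|\ \ge\ |\mathrm{nb}(u)\cap I_1|+|\mathrm{nb}(v)\cap I_2|-2m\ \ge\ |I|/2-4\eta .$$

**Proof:** Let $I_1$ be the shortest initial segment containing $m$ children of $u$ outside $\mathcal X$, or all of $I$ if there is no such segment. By (R1), $I_2$ contains fewer than $m$ parents of $v$ outside $\mathcal X$. This gives the first inequality, and (R2) gives the second. □

The next lemma is the main step. Note that the in-degree condition in part (b) has no error term.

**Lemma 6** *Let $G$ be an ordered graph with a regular spanning subgraph. Let $u<v$ be non-adjacent in $G$, with $v-u\ge2j+50\eta$. The pair is hidden if either*

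*(a) $|\mathrm{pa}_G(v)|\ge k+2j+11\eta$, or*

*(b) $G$ is itself regular and $|\mathrm{pa}_G(v)|\ge k-1$.*

**Proof:** Fix $\mathcal E\subseteq\mathcal U\subseteq[1,v)$ with $|\mathcal E|\le j$ and $|\mathcal U|\le k-1$. Put $D=G\|\mathcal E$ and $\mathcal P=\mathrm{pa}_G(v)$. Let $\mathcal C\subseteq(u,v)$ be the set of children of $u$ in $D$ that are ancestors of $v$ in $D$.

If $u\to a\to b\to v$ is a path in $G$ with $a,b\notin\mathcal E$, then $a\in\mathcal C$. So Lemma 5, applied to the regular subgraph, shows that
$$|\mathcal E\cap I|+|\mathcal C\cap I|\ge|I|/2-4\eta\quad\text{for every interval }I\subseteq(u,v).$$
Taking $I=(u,v)$ gives $|\mathcal C|\ge m$. In particular, $u$ is an ancestor of $v$ in $D$.

Let $\mathcal C^*$ consist of the last $m$ members of $\mathcal C$, and let $c=\min\mathcal C^*$. Taking $I=[c,v)$ gives
$$|\mathcal E\cap[c,v)|\ge(v-c)/2-5\eta.\tag{3}$$
Therefore
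$$v-c\le2j+10\eta\qquad\text{and}\qquad c-1\ge40\eta.\tag{4}$$

Call a vertex of $[1,c)$ *good* if it differs from $u$ and has a child in $\mathcal C^*$. By (R1), at most $m\le\eta$ vertices of $[1,c)$ are not good. No member of $\mathcal C^*$ is in $\mathcal E$, since each has a parent in $D$. So every good vertex is an ancestor of $v$ in $D$ and is joined to $u$ in $\mathrm{mor}_D(\{v\})$.

If some good $w\in\mathcal P$ lies outside $\mathcal U$, the path $u,w,v$ witnesses (H1). So assume there is no such $w$. Then
$$|\mathcal U\cap\mathcal P\cap[1,c)|\ge|\mathcal P\cap[1,c)|-\eta.\tag{5}$$

**Case (a):** By (4) and (5), $|\mathcal U|\ge|\mathcal P|-2j-11\eta\ge k$, a contradiction.

**Case (b):** If $\mathcal P\subseteq\mathcal U$, then $\mathcal U=\mathcal P$ has exactly $k-1$ members, and (H2) holds. Otherwise, choose $q\in\mathcal P\setminus\mathcal U$. By (3) and (R2),
$$|\mathcal U\cap[c,v)|\ge|\mathcal P\cap[c,v)|-6\eta .$$
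Add this to (5) and use $|\mathcal U|\le k-1\le|\mathcal P|$. It follows that $\mathcal U$ has at most $7\eta$ members in $[1,c)\setminus\mathcal P$.

By (R3) and (4), $q$ has at least $9\eta$ neighbors in $[1,c)\setminus\mathcal P$. So one of them, say $w$, is good and lies outside $\mathcal U$. Neither $w$ nor $q$ is in $\mathcal E$, so the edge between them survives in $D$. The path $u,w,q,v$ witnesses (H1). □

### 7.2 Frequency

**Proof of Theorem 3:** I prove parts 2 and 3 first.

**Part 2.** Let $G$ be regular. If $k\ge\Delta(G)+2$, then $G$ is not underdetermined, by Lemma 1(b).

Suppose $k\le\Delta(G)+1$, and let $v$ have $\Delta(G)$ parents. By (R2), applied to $v$ and to the vertex $n$,
$$(v-1)/2+\eta\ge\Delta(G)\ge(n-1)/2-\eta.$$
So $v\ge n-4\eta$. By (R2) again, some $u\le3\eta$ is not adjacent to $v$. The bound on $j$ gives $v-u\ge n-7\eta\ge2j+50\eta$. By Lemmas 6(b) and 2, adding $u\to v$ produces a $k,j$-indistinguishable graph with a different skeleton.

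**Part 3.** By part 2, $p_{k,j}(n)=P(\Delta(G)\ge k-1)+o(1)$ for a uniformly random DAG $G$. When the coupling of Lemma 4 succeeds, $|\Delta(G)-\Delta(B)|\le2\ell$. So it suffices to find the limit of $P(\Delta(B)\ge d)$ for any $d=k+O(\ell)$. Write $d=\frac n2+\frac z2\sqrt n$, so that
$$z^2=\ln n-2\ln\ln n+2\theta+o(1).$$

The in-degrees of $B$ are independent. Hence $P(\Delta(B)<d)=\prod_{i=1}^n(1-\pi_i)$, where $\pi_i=P(\mathrm{Bin}(n-i,\frac12)\ge d)$. For $i>\eta$, Hoeffding's inequality gives $\pi_i\le n^{-2}$. For $i\le\eta$, the standardized deviation is $(z+i/\sqrt n)(1-i/n)^{-1/2}$, and its square is $(z+i/\sqrt n)^2+o(1)$. So (2) gives $\pi_i\sim\bar\Phi(z+i/\sqrt n)$ uniformly in $i\le\eta$.

Comparing the sum with an integral costs at most $\bar\Phi(z)=o(1)$, and the part of the integral beyond $z+\eta/\sqrt n$ is negligible. Thus
$$\sum_i\pi_i=(1+o(1))\sqrt n\int_z^\infty\bar\Phi(t)\,dt+o(1)=(1+o(1))\frac{\sqrt n\,\phi(z)}{z^2}+o(1)\to\frac{e^{-\theta}}{\sqrt{2\pi}}.$$
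Since $\max_i\pi_i\to0$, part 3 follows.

**Part 1.** For every $j$, Lemma 1(b) gives $p_{k,j}(n)\le P(\Delta(G)\ge k-1)$. If $k\ge k^*$, this tends to zero: let $\theta\to\infty$ in the preceding computation.

Now suppose $(k^*-k)/\sqrt n\to\infty$. Put
$$s=\lceil\sqrt n\rceil,\qquad I=(2s,n-2s],\qquad N=|I|,\qquad \delta=(k^*-k)/3 .$$
In $B$, let $u\le s$ have the most children in $I$, and let $v>n-s$ have the most parents in $I$, breaking ties by position. Each of these two counts is the maximum of $s$ independent $\mathrm{Bin}(N,\frac12)$ variables. Since $s\bar\Phi(\sqrt{\ln n}-1)\to\infty$, (2) shows that with probability $1-o(1)$ both counts are at least
$$\tfrac N2+\tfrac12\sqrt N\big(\sqrt{\ln n}-1\big)\ \ge\ k^*-3\sqrt n.$$

Condition on all $2s$ counts. The neighborhoods of $u$ and $v$ in $I$ are then uniformly random subsets of given sizes. For such a subset, let $\rho$ be its density and $S_t$ its number of members among the first $t$ vertices of $I$. The sequence $(S_t-\rho t)/(N-t)$ is a martingale. Since $\mathrm{Var}(S_t)\le t/4$, its second moment at $t=\lfloor N/2\rfloor$ is at most $1/(2N)$. Doob's inequality gives
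$$P\Big(\max_{t\le N/2}|S_t-\rho t|\ge \delta\Big)\le\frac{N}{2\delta^2}=o(1).$$
Reversing $I$ gives the same bound for $t\ge N/2$.

So with probability $1-o(1)$, every split of $I$ into an initial segment $I_1$ and a final segment $I_2$ satisfies
$$|\mathrm{nb}(u)\cap I_1|+|\mathrm{nb}(v)\cap I_2|\ge k^*-3\sqrt n-2\delta\ge k+2m.$$
Only long pairs are involved here. By Lemma 4, with probability $1-o(1)$, the uniformly random DAG $G$ satisfies the same inequality and is regular.

In that event, Lemma 5 shows that at least $k$ interior vertices are needed to meet all directed paths from $u$ to $v$ other than the edge $u\to v$. By Menger's theorem, there are $k$ such paths with disjoint interiors. By Lemma 3, $G$ is $k,j$-underdetermined. □

### 7.3 Extent

**Proof of Theorem 4:** Fix $k$ and $j$, and put $Q=\frac12(n-2k)_+(n+2k-4j)$. All implied constants are absolute. Call a pair of positions $u<v$

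- *near* if $v\le2k-6\eta$ or $v-u\le2j-6\eta$, and
- *far* if $v\ge2k+50\eta$ and $v-u\ge2j+50\eta$.

There are $Q+O(n)$ pairs with $v>2k$ and $v-u>2j$. So the number $F$ of far pairs and the number $F'$ of pairs that are not near are both $Q+O(n\eta)$.

**Upper bound.** Let $H$ be regular, and let $u<v$ be a near pair that is not adjacent in $H$. I claim that some test with $v\notin\mathcal E$ finds $u$ and $v$ d-separated.

If $v\le2k-6\eta$, then $|\mathrm{pa}_H(v)|\le k-2$ by (R2), and the test $(u,v,\mathrm{pa}_H(v),\emptyset)$ works. If $v-u\le2j-6\eta$, let $\mathcal E=\{u\}\cup(\mathrm{pa}_H(v)\cap(u,v))$. By (R2), $|\mathcal E|\le j-1$, so $(u,v,\emptyset,\mathcal E)$ is a test. In $H\|\mathcal E$, the vertex $u$ is a source and is not an ancestor of $v$, so the two are d-separated. This proves the claim.

By contrast, if $u\to v$ is an edge, no test with $v\notin\mathcal E$ separates them. So the class and the canonical order of a regular graph determine its edges on all near pairs. Each class therefore has at most $n!\,2^{F'}$ regular members.

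By Lemma 4, the classes in which fewer than half of the members are regular contain at most a fraction $2n^{-3}$ of all DAGs. Every other DAG satisfies
$$1+E_{k,j}(G)\le|[G]_{k,j}|\le2\,n!\,2^{F'}.$$

**Lower bound.** In a regular graph, the later vertex of a far pair has at least $k-1$ parents, by (R2). By Lemmas 6(b) and 2, every regular graph is $k,j$-indistinguishable from the graph obtained by making all its far pairs adjacent. So the regular graphs lie in at most $n!\,2^{\binom n2-F}$ classes.

By (1), those of these classes with fewer than $2^F/(n!\,n^3)$ members contain at most a fraction $n^{-3}$ of all DAGs. An I-indistinguishability class has at most $n!$ members, since its members share a skeleton. So every regular $G$ outside the small classes satisfies
$$1+E_{k,j}(G)\ge\frac{2^F}{(n!)^2n^3}.$$

Both bounds are $2^{Q+O(n\eta)}$. There are at most $n^2$ choices of $(k,j)$, so the total fraction of exceptional DAGs is at most $3/n+n^{-3}\le4/n$. □

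**Proof of Theorem 5:**

**Upper bounds.** Let $j\ge1$ be arbitrary, and put $T(s)=\sum_{i\ge k-1}\binom si$. Condition on the layers of a uniformly random DAG $G$, and let $s_v$ be the number of vertices in layers before that of $v$.

The ancestor relation determines the layers. So by Lemma 1(c), $|[G]_{k,j}|$ is at most the product of $T(s_v)$ over the vertices $v$ that have at least $k-1$ parents. As in the proof of Lemma 4, the parent sets are conditionally independent, and that of $v$ is uniform on at least $2^{s_v-1}$ possibilities. So the conditional expectation of $|[G]_{k,j}|$ is at most $\prod_v\big(1+2^{1-s_v}T(s_v)^2\big)$.

Since $T(s+1)\ge2T(s)$, the factors are nondecreasing in $s_v$. In canonical order $s_v\le v$, and therefore
$$1+E_{k,j}(n)\le\prod_{s=1}^n\big(1+2^{1-s}T(s)^2\big).\tag{6}$$

If $\kappa<\alpha$, the entropy bound turns (6) into
$$\log_2\big(1+E_{k,j}(n)\big)\le2n+\sum_{s=k-1}^ns\Big(2\beta\big(\tfrac{k-1}{s}\big)-1\Big)_+=(\psi(\kappa)+o(1))n^2.$$
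If $\kappa>\alpha$, every factor in (6) is at most the last, which is at most $1+2^{(2\beta(\kappa)-1+o(1))n}$. As $2\beta(\kappa)<1$, it follows that $E_{k,j}(n)\le2^{(2\beta(\kappa)-1+o(1))n}$.

**Lower bounds.** Suppose a family $\mathscr F$ of DAGs meets at most $K$ classes. By Lemma 1(c) and the Cauchy–Schwarz inequality,
$$A_nE_{k,j}(n)=\sum_{\text{classes }\mathscr C}|\mathscr C|\,(|\mathscr C|-1)\ \ge\ \frac{|\mathscr F|^2}{K}-|\mathscr F|.\tag{7}$$
I construct a suitable family in each case.

**Case 1:** $\kappa<\alpha$. Fix $\lambda\in(\kappa,\alpha)$, and put $t=\lceil\lambda n/\alpha\rceil$. Form a random ordered graph by including each edge into $v$ independently with probability $\rho_v$, where
$$\rho_v=\tfrac12\quad(v\le t),\qquad\rho_v=\max\{\tfrac12,\lambda n/v\}\quad(v>t).$$
This graph can be coupled to contain $B$. Let $\mathscr F$ be the set of outcomes that have a regular spanning subgraph and in which every in-degree is within $\eta$ of its mean. By Lemma 4(a) and Hoeffding's inequality, $\mathscr F$ has probability $1-o(1)$.

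Since $\frac12\le\rho_v\le\alpha$, each member of $\mathscr F$ has probability $2^{-\sum_v(v-1)\beta(\rho_v)+O(n\eta)}$. Hence
$$\log_2|\mathscr F|=\tbinom t2+\sum_{v>t}(v-1)\beta(\lambda n/v)+o(n^2).$$

In each member, every $v>t$ has at least $\lambda n-1-\eta\ge k+2j+11\eta$ parents. By Lemmas 6(a) and 2, one can make all pairs with $v>t$ and $v-u\ge2j+50\eta$ adjacent without leaving the class. So one may take $\log_2K=\binom t2+o(n^2)$. By (7), (1), and $|\mathscr F|\le A_n$,
$$\log_2\big(1+E_{k,j}(n)\big)\ge\sum_{v>t}(v-1)\big(2\beta(\lambda n/v)-1\big)-o(n^2)=(\psi(\lambda)-o(1))n^2.$$
Let $\lambda$ decrease to $\kappa$. The function $\psi$ is continuous and $\psi(\kappa)>0$, so part 1 follows.

**Case 2:** $\alpha<\kappa<1$. Fix $\lambda\in(\kappa,1)$. Take a uniformly random DAG on a fixed set of $n-1$ variables, numbered in canonical order. Append the remaining variable as vertex $n$, and make each earlier vertex its parent independently with probability $\lambda$. By Lemma 4(b), applied to $n-1$ variables, and Lemma 4(a), the result has a regular spanning subgraph with probability $1-o(1)$.

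Let $\mathscr F$ be the set of outcomes with that property in which the in-degree of vertex $n$ is within $\eta$ of its mean. Then $\mathscr F$ has probability $1-o(1)$, and each member has probability $2^{-(\beta(\lambda)+o(1))n}/A_{n-1}$. So
$$|\mathscr F|=A_{n-1}2^{(\beta(\lambda)+o(1))n}.$$

By Lemmas 6(a) and 2, one can add all missing edges $u\to n$ with $n-u\ge2j+50\eta$ without leaving the class. So one may take $K=A_{n-1}2^{o(n)}$. In particular, $|\mathscr F|/K\to\infty$. By (7) and (1),
$$E_{k,j}(n)\ge\frac{|\mathscr F|^2}{2KA_n}\ge2^{(2\beta(\lambda)-1-o(1))n}.$$
Letting $\lambda$ decrease to $\kappa$ proves part 2. □
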